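\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\eye}{\mathbf{I}}
\newcommand{\mustar}{\mu^{\star}}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\thetabar}{\overline{\theta}}
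\newcommand{\thetahat}{\widehat{\theta}}
\newcommand{\deltabar}{\overline{\delta}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inprod}[2]{\langle #1,#2\rangle}
\newcommand{\pace}{\textsf{PACE}}
\newcommand{\pacei}{\textsf{PACE-I}}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Training for the Posterior Mean: Pullback Makes Horizon-Free Averaged SGD
Asymptotically Bayes Optimal in Gaussian Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Au and Block proposed \pace, which pulls the live weights of an optimizer toward their running average so as to improve that average. How good can the average become, and could tuned SGD do as well? We show that the pullback acts as a prior on the returned model. Consider least squares with a known Gaussian prior, Gaussian noise, and features of bounded kurtosis. For a power-law prior and an unknown, well-conditioned Hessian, the uniform average of a diagonally preconditioned \pace\ run has $1+o(1)$ times the Bayes risk as the number of samples grows, uniformly in the dimension. Adding an integral term gives the same conclusion for every Gaussian prior and every Hessian whose prior-whitened spectrum lies below a known summable sequence. Both methods make one pass, keep at most three vectors of state, and neither know the horizon nor estimate the Hessian. In contrast, momentum-free SGD with deterministic, horizon-free, per-coordinate learning rates and weight decay loses a constant factor on power-law instances, whatever per-coordinate linear averaging rule is applied afterwards. Finally, for smooth, strongly convex losses with controlled nonlinearity and gradient noise, we show that the \pace\ average tracks the linearization of the penalized empirical risk minimizer, with dimension-free error bounds.
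\end{abstract}

\section{Introduction}

The best-known justification for returning an average of training iterates is the theorem of Ruppert, Polyak and Juditsky \cite{ruppert,polyak}. In fixed dimension, averaged SGD is asymptotically as accurate as any estimator, although it never estimates the curvature. Large models are trained in a different regime. At every stage some directions have been learned, others have not, and the loss is governed by the directions in between. The best estimator must then shrink each direction by an amount that depends on its curvature. In a Gaussian model this estimator is the posterior mean, and the Kalman filter computes it by maintaining a $d\times d$ matrix.

Au and Block \cite{aublock} asked how training should change once we commit to returning an average. They solved a Bayesian control problem for a noisy quadratic. Their optimal controller requires the Hessian and the posterior mean, so they substituted the running average for the posterior mean and arrived at \pace, which pulls the live weights toward that average. They proved that the pullback can reduce the stationary error of the average when the learning rate and the averaging rule are held fixed. This leaves two questions: \emph{can training make the returned average as good as the posterior mean, and does this take anything beyond tuning SGD and its averaging rule?}

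Our answers start from one identity. On a quadratic, the returned average equals the posterior mean exactly when the sum of past gradients plus the gradient of the prior penalty at the average is zero. This residual can be observed without knowing the Hessian. Its increment is the stochastic gradient plus a pullback toward the average, so \pace\ is a feedback controller that keeps it small.

\begin{theorem}[Informal version of Corollary~\ref{cor:power} and Theorem~\ref{thm:universal}]
Consider least squares with a known Gaussian prior, Gaussian noise of known variance, and features of bounded kurtosis.
\begin{enumerate}
\item[(a)] If the prior variances decay polynomially and summably, and the unknown Hessian has eigenvalues in a known compact subinterval of $(0,\infty)$, then one run of \pace\ returns at each time $t$ an average whose risk is at most $1+O(t^{-\vartheta})$ times the Bayes risk, for some $\vartheta>0$.
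\item[(b)] For any Gaussian prior and any Hessian whose prior-whitened eigenvalues lie below a known summable sequence, \pace\ with an integral term attains $1+o(1)$ times the Bayes risk.
\end{enumerate}
Both statements are uniform in the dimension.
\end{theorem}

It follows that the returned model is within a vanishing fraction of the posterior radius from the output of the Kalman filter. Uniformity in the dimension is what separates this from the classical theorem, and ordinary SGD does not have it.

\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]
In the setting of (a), take momentum-free SGD with any deterministic, horizon-free, per-coordinate learning rates and weight decay. Return any deterministic per-coordinate linear combination of its iterates, which may depend on the horizon. For every large $T$ and every large enough dimension, there is a Hessian in $\{\eye,2\eye\}$ and a horizon in $\{T,2T\}$ at which the risk is at least $1+c$ times the Bayes risk, where $c>0$ depends only on the decay exponent of the prior.
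\end{theorem}

The method in (a) differs from a member of this class only by its pullback. The mechanism also survives outside quadratics. For smooth, strongly convex losses with controlled nonlinearity and noise, Theorem~\ref{thm:nonlinear} shows that the \pace\ average follows the linearized penalized empirical risk minimizer.

\paragraph{Related work.} We summarize the closest results and the ideas that we borrow, and then give the setup and guarantees in Section~\ref{sec:theory}.

\paragraph{One-pass learning in high dimension.} Streaming methods that match the leading term of the empirical risk minimizer in fixed dimension include \cite{polyak,frostig,root}. For nonparametric least squares, SGD and its momentum variants attain minimax rates under suitable source and capacity conditions \cite{dieuleveut,precond}, and \cite{meterez} obtains such rates with horizon-free schedules. Instance-wise comparisons with ridge regression appear in \cite{zou,wu}. The nonparametric guarantees in these works hold up to constant or logarithmic factors. Under an isotropic prior, early-stopped full-batch gradient flow is within a factor $1.69$ of ridge regression \cite{ali}. Geometric averaging of SGD iterates reproduces ridge regularization in expectation \cite{neu}. Online natural gradient can be written as a Kalman filter \cite{ollivier}, but it stores a matrix. We know of no earlier horizon-free, linear-memory method proved to attain the Bayes risk uniformly in the dimension when the Hessian is unknown.

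\paragraph{Comparison to similar optimizers.} Lookahead \cite{lookahead} and elastic averaging \cite{easgd} also pull fast weights toward slow ones, and the potential in Lemma~\ref{lem:contraction} is of the elastic type. Block and Zhang \cite{bema} correct the average after the fact and leave training unchanged. On a quadratic, the mean of the gradients is the gradient at the mean of the queries. This fact underlies \cite{polyak} and is exploited by implicit gradient transport \cite{igt}. Regularized dual averaging \cite{xiao} balances a gradient sum against a regularizer at the \emph{query} point, whereas we balance them at the \emph{returned} point. Our integral term is a slow momentum, in the spirit of \cite{jain,ferbach}.

\paragraph{Notation.} Bold capitals are matrices, $\preceq$ is the Loewner order, and $\norm{v}_{\bM}^2=v^\top\bM v$. Unsubscripted norms are Euclidean or operator norms. Gradients are queried at $\theta_1=0,\theta_2,\dots$, and the returned model is $\thetabar_t=t^{-1}\sum_{s\le t}\theta_s$. We write $\delta_t=\theta_t-\mustar$ and $\deltabar_t=\thetabar_t-\mustar$. The $\sigma$-field $\cF_t$ contains $\mustar$ and everything observed through the $t$-th gradient.

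\section{Pullback as a Prior: Derivation and Guarantees}\label{sec:theory}

\subsection{Formal Problem Setup}

Let $\bA\succeq0$ be an unknown Hessian, let $\bQ\succ0$ be known, and let $\sigma>0$. The matrices need not commute. The risk of an estimator $\thetahat$ of $\mustar\in\rr^d$ is $\ee\norm{\thetahat-\mustar}_{\bA}^2$. Our upper bounds for quadratics use only second moments.

\begin{assumption}\label{ass:quad}
The target satisfies $\ee[\mustar\mu^{\star\top}]\preceq\sigma^2\bQ^{-1}$. The gradient at $\theta_t$ is $g_t=\bA\delta_t+\xi_t$, where for some $\kappa\ge0$,
\[
\ee[\xi_t\mid\cF_{t-1}]=0,\qquad
\ee[\xi_t\xi_t^\top\mid\cF_{t-1}]\preceq\big(\sigma^2+\kappa\norm{\delta_t}_{\bA}^2\big)\bA .
\]
\end{assumption}

By the \emph{Gaussian models} we mean the following two examples, both with prior $\mustar\sim N(0,\sigma^2\bQ^{-1})$.
\begin{enumerate}
\item[(i)] \emph{The noisy quadratic model} \cite{nqm}. The $\xi_t$ are i.i.d.\ $N(0,\sigma^2\bA)$, and $\kappa=0$.
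\item[(ii)] \emph{Streaming regression.} We have $g_t=(\inprod{x_t}{\theta_t}-y_t)x_t$ and $y_t=\inprod{x_t}{\mustar}+\varepsilon_t$, with independent noise $\varepsilon_t\sim N(0,\sigma^2)$. The features are i.i.d.\ with $\ee[xx^\top]=\bA$ and $\ee\inprod{x}{v}^4\le\kappa\norm{v}_{\bA}^4$ for all $v$. Assumption~\ref{ass:quad} follows from Cauchy--Schwarz.
\end{enumerate}
In both models the conditional covariance of $\xi_t$ is also at least $\sigma^2\bA$. Our benchmark is
\[
B_t=\sigma^2\trace(\bA\bG_t),\qquad \bG_t=(t\bA+\bQ)^{-1}.
\]
The next statement is standard; see \cite{opper} for a bound of this form in regression.

\begin{proposition}\label{prop:bayes}
In either Gaussian model, every estimator based on $t$ observations has risk at least $B_t$, even if it knows $\bA$. If its risk is at most $(1+\epsilon)B_t$, then it satisfies $\ee\norm{\thetahat-\muhat_t}_{\bA}^2\le\epsilon B_t$, where $\muhat_t$ is the posterior mean.
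\end{proposition}

\subsection{Derivation of the Pullback}

In model (i) the posterior mean is $\muhat_t=\bG_t\sum_{s\le t}(\bA\theta_s-g_s)$, whatever the queries were. Rearranging gives
\begin{equation}\label{eq:residual}
\sum_{s\le t}g_s+\bQ\thetabar_t=(t\bA+\bQ)(\thetabar_t-\muhat_t).
\end{equation}
The left side does not involve $\bA$. A stable run of SGD keeps the sum of its inputs small, so we feed it the increments of this quantity. With preconditioners $\bP_t\succ0$, which include the learning rate, we define $\theta_{t+1}$ by
\begin{equation}\label{eq:implicit}
\bP_t^{-1}(\theta_{t+1}-\theta_t)+g_t+\bQ(\thetabar_{t+1}-\thetabar_t)=0 .
\end{equation}
Since $\thetabar_{t+1}-\thetabar_t=(\theta_{t+1}-\thetabar_t)/(t+1)$, this is the same as
\begin{equation}\label{eq:pace}
\theta_{t+1}=(\eye-\bC_t)(\theta_t-\bP_tg_t)+\bC_t\thetabar_t,\qquad
\bC_t=\big((t+1)\eye+\bP_t\bQ\big)^{-1}\bP_t\bQ .
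\end{equation}
This is \pace\ with SGD as the base optimizer and with uniform averaging. To see the correspondence, take $\bP_t=\eta\diag(v)^{-1/2}$ and $\bQ=c\eye$, and put $z=\eta c/((t+1)\sqrt{v_i})$. With EMA power one, the gain of \cite{aublock} in coordinate $i$ is $\min(z,1)$. Ours is $z/(1+z)$, and we apply it after the gradient step. Thus their pullback strength $c$ plays the role of noise variance divided by prior variance. That ratio does not depend on the learning rate, which is consistent with their observation that the best $c$ transfers across learning rates.

\subsection{Bayes Optimality of \pace}

\begin{theorem}\label{thm:pace}
Suppose Assumption~\ref{ass:quad} holds. Run \eqref{eq:pace} with $\bP_t=\eta_t\bP$, where $\bP\succ0$ and the $\eta_t>0$ are nonincreasing with
\[
\eta_1\big(\norm{\bP^{1/2}\bA\bP^{1/2}}+\kappa\trace(\bP\bA)\big)\le\tfrac12 .
\]
Define $\chi_t=\norm{\bP^{-1/2}\bG_t\bP^{-1/2}}$, $\rho=2\eta_1+\chi_0$, and
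\[
\epsilon_t=\frac1{\eta_t}\Big(\rho\trace(\bA\bG_t)+\trace(\bP\bA)\cdot\frac1t\sum_{s\le t}\eta_s^2\Big).
\]
Then for every $t\ge1$,
\[
\ee\big[\deltabar_t\deltabar_t^\top\big]\preceq
\Big(\sqrt{1+\kappa\epsilon_t}+\frac{2\sqrt{\rho\chi_t}}{\eta_t}\Big)^2\sigma^2\bG_t .
\]
\end{theorem}

The proof is in Appendix~\ref{app:pace}. The term $\epsilon_t$ accounts for the extra gradient noise caused by errors in the live weights. The term $\chi_t$ is small when, in each direction, either the curvature or the pullback is strong relative to $\bP^{-1}$. The bound is in the Loewner order, so it also controls the Euclidean error studied in \cite{aublock}.

\begin{corollary}\label{cor:power}
Suppose Assumption~\ref{ass:quad} holds with $\bQ=\diag(j^\nu)_{j\le d}$, $\nu>1$, and any $\bA$ such that $\eye\preceq\bA\preceq L\eye$. Fix $\beta\in(1,\nu)$ and let $\vartheta=(1-\beta/\nu)/4$. Run \eqref{eq:pace} with $\bP_t=\eta_1t^{-\vartheta}\diag(j^{-\beta})$, where $1/\eta_1=2L(1+\kappa\sum_{j\ge1}j^{-\beta})$. Then for all $d$ and $t$,
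\[
\ee\norm{\thetabar_t-\mustar}_{\bA}^2\le(1+Ct^{-\vartheta})B_t ,
\]
where $C$ depends only on $\nu,\beta,L,\kappa$. If $\kappa=0$, the constant learning rate $\eta_1$ gives the factor $1+Ct^{-2\vartheta}$.
\end{corollary}

Here $\bA$ may be dense, but each update costs $O(d)$ operations beyond the gradient.

\subsection{Schedules and Averaging Cannot Replace the Pullback}

Consider the methods
\begin{equation}\label{eq:sgd}
\theta_{t+1}=(\eye-\bD_t)\theta_t-\bE_tg_t,\qquad
\thetahat_n=-\sum_{s\le n}\bV_{n,s}\,g_s ,
\end{equation}
where $\bD_t,\bE_t,\bV_{n,s}$ are deterministic diagonal matrices and $0\preceq\bD_t\preceq\eye$. They may depend on $\bQ$, $\sigma$ and $d$, but not on $\bA$. Only $\bV_{n,s}$ may depend on the horizon $n$. The outputs $\thetahat_n$ include the last iterate, tail averages, exponential moving averages, and signed combinations of iterates.

\begin{theorem}\label{thm:lower}
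For each $\nu>1$ there are $c>0$ and $T_0$ with the following property. Let $T\ge T_0$, $d\ge T^{1/\nu}$ and $\bQ=\diag(j^\nu)_{j\le d}$. In either Gaussian model, for every method \eqref{eq:sgd} there are $\bA\in\{\eye,2\eye\}$ and $n\in\{T,2T\}$ such that
\[
\ee\norm{\thetahat_n-\mustar}_{\bA}^2\ge(1+c)B_n .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The posterior mean gives every observation the same weight. Without weight decay, doing so for two curvatures at horizon $n$ forces the learning rate in coordinate $j$ at step $s$ to be close to $n/(j^\nu(n-s))$. One schedule cannot do this for two horizons, and we show that weight decay does not help.

\subsection{A Guarantee for Non-Quadratic Losses}

In this subsection $\mustar$ is deterministic and $\bQ\succ0$ is an arbitrary penalty matrix.

\begin{assumption}\label{ass:nonlinear}
The loss $F$ is twice continuously differentiable with $\eye\preceq\nabla^2F\preceq L\eye$ and minimizer $\mustar$. With $\bA=\nabla^2F(\mustar)$, it satisfies $\norm{\nabla F(\theta)-\bA(\theta-\mustar)}\le M\norm{\theta-\mustar}^2$ for all $\theta$. Moreover $g_t=\nabla F(\theta_t)+\zeta_t+\xi_t$, where $\zeta_t$ and $\xi_t$ are martingale differences with conditional covariances at most $\sigma^2\eye$ and $\kappa\norm{\delta_t}^2\eye$ respectively.
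\end{assumption}

In applications, $\zeta_t$ is the gradient of the $t$-th sample loss at $\mustar$. For example, take the loss $\Psi(\inprod{x}{\theta})-y\inprod{x}{\theta}$ with $\ee[y\mid x]=\Psi'(\inprod{x}{\mustar})$ and bounded conditional variance. Suppose that $\Psi''$ is Lipschitz and bounded above and away from zero, and that the features are well conditioned and have bounded kurtosis. After rescaling the loss, Taylor's theorem and Cauchy--Schwarz give Assumption~\ref{ass:nonlinear} with constants independent of $d$. This covers logistic regression whose true logits lie in a known interval, if $\Psi$ is continued quadratically outside that interval.

Linearizing at $\mustar$ the first-order condition for the sum of $t$ sample losses plus $\frac12\norm{\theta}_{\bQ}^2$, with Hessians replaced by their mean, gives
\[
m_t=\mustar-\bG_t\Big(\bQ\mustar+\sum_{s\le t}\zeta_s\Big).
\]

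\begin{theorem}\label{thm:nonlinear}
Suppose Assumption~\ref{ass:nonlinear} holds. Let $\omega\ge8$ and $\bH_t=(t+t_0)\eye+\bQ$, where $t_0$ satisfies $\omega(L^2/t_0+2\kappa\trace\bH_0^{-1})\le1/4$. Run \eqref{eq:pace} with $\bP_t=\omega\bH_t^{-1}$, and define
\[
\Gamma_t=\min_u\big\{t\norm{u-\mustar}^2+\norm{u}_{\bH_0}^2\big\}+\sigma^2\sum_{s=1}^t\trace\bH_s^{-1}.
\]
Then for all $t\ge t_0$, with $C$ depending only on $L,M,\kappa,\sigma$,
\[
\ee\norm{\thetabar_t-m_t}\le C\Big(\sqrt{\frac{\Gamma_t}{\omega t}}+\frac{\omega\Gamma_t}{t}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:nonlinear}. To interpret the bound, let $\bQ=\diag(j^\nu)$ with $\nu>1$, let $|\mustar_j|\le j^{-\nu/2}$, and suppose the covariance of $\zeta_t$ is bounded below by a multiple of $\eye$. Then $t_0$ can be chosen independently of $d$. Truncating $\mustar$ after $t^{1/\nu}$ coordinates gives $\Gamma_t\lesssim t^{1/\nu}+t_0$. For $d\ge t^{1/\nu}$ we also have $\ee\norm{m_t-\mustar}^2\gtrsim t\trace\bG_t^2\gtrsim t^{1/\nu-1}$. Hence, as $t\to\infty$ with $d\ge t^{1/\nu}$,
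\[
\ee\norm{\thetabar_t-m_t}\le\big(C'\omega^{-1/2}+o(1)\big)\big(\ee\norm{m_t-\mustar}^2\big)^{1/2},
\]
where $C'$ does not depend on $\omega$. A horizon-free run can therefore make the relative error as small as desired.

\section{Introducing \pacei: Pullback with Integral Control}\label{sec:pacei}

Theorem~\ref{thm:pace} needs a preconditioner that is large in the flat directions. Suppose that the prior is isotropic and the Hessian has a decaying spectrum in an unknown basis, as in the usual scaling-law models. Then no such preconditioner is available in advance.

The remedy is suggested by the optimal controller of \cite{aublock}. That controller has a second term, proportional to $\muhat_t-\thetabar_t$, which disappears when the posterior mean is replaced by the average. By \eqref{eq:residual}, this difference is observable up to a positive definite factor. Algorithm~\ref{alg:pacei} restores the term in its observable form.

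\begin{algorithm}[ht]
\caption{\pacei: pullback with integral control}\label{alg:pacei}
\begin{algorithmic}[1]
\Require Prior matrix $\bQ$, curvature bound $L$, slowly increasing gains $\omega_t$.
\State $\theta_1\gets0$, $\thetabar_1\gets0$, $S_0\gets0$
\For{$t=1,2,\dots$}
\State $\eta_t\gets\omega_t/\sqrt{Lt}$, \quad $\alpha_t\gets\omega_t/t$, \quad $\gamma_t\gets4\omega_t^2/t$
\State $S_t\gets S_{t-1}+g_t$, \quad $Z_t\gets\thetabar_t+\bQ^{-1}S_t$ \Comment{Observable residual}
\State $\theta_{t+1}\gets\theta_t-\eta_t\bQ^{-1}g_t+\alpha_t(\thetabar_t-\theta_t)-\gamma_tZ_t$
\State $\thetabar_{t+1}\gets\thetabar_t+(\theta_{t+1}-\thetabar_t)/(t+1)$ \Comment{Returned model}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:universal}
Let $L=\bar a_1\ge\bar a_2\ge\dots>0$ be summable, and put $\psi(t)=\sum_i\bar a_i/(1+\bar a_i\sqrt t)$. Let $\omega_t\ge1$ satisfy
\[
1\le\omega_{t+1}/\omega_t\le1+1/t,\qquad\omega_t\to\infty,\qquad\omega_t\psi(t)\to0 .
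\]
Suppose that Assumption~\ref{ass:quad} holds and that the $i$-th largest eigenvalue of $\bQ^{-1/2}\bA\bQ^{-1/2}$ is at most $\bar a_i$ for every $i$. Then Algorithm~\ref{alg:pacei} satisfies, for all $t$,
\[
\ee\norm{\thetabar_t-\mustar}_{\bA}^2\le
\Big(1+\frac{C}{\sqrt{\omega_t}}+\frac Ct\sum_{s\le t}\omega_s\psi(s)\Big)B_t .
\]
The constant $C$ depends only on $\kappa$ and the sequences $(\bar a_i)$ and $(\omega_t)$. The choice $\omega_t=(\psi(1)/\psi(t))^{2/3}$ is always admissible, and it gives the factor $1+C\psi(t)^{1/3}\to1$.
\end{theorem}

The proof is in Appendix~\ref{app:universal}. Summability is a mild requirement. Under the Gaussian prior, the sum of the whitened eigenvalues equals $\ee\norm{\mustar}_{\bA}^2/\sigma^2$, which is the signal-to-noise ratio. That ratio may be any finite number, and the eigenvectors are arbitrary. For $\bar a_i=Li^{-\nu}$ the factor is $1+O(t^{-(1-1/\nu)/6})$. The single choice $\omega_t=\log(et)$ gives $1+o(1)$ for every $\nu>1$.

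\paragraph{Implementation Concerns.} The state consists of $\theta_t$, $\thetabar_t$ and $S_t$. For diagonal $\bQ$ each update costs $O(d)$ operations beyond the gradient. The constant $C$ absorbs an initial period in which the steps may be too large to be stable, and it can be very large. We have not tried to optimize it.

\section{Discussion}

For Gaussian least squares, the questions raised by \cite{aublock} have sharp answers. Training can steer the returned average to the posterior mean, asymptotically and uniformly in the dimension. It can do so without the horizon or the Hessian, and horizon-free SGD followed by averaging cannot.

\paragraph{Limitations.} We analyze uniform averaging and deterministic preconditioners, so our theorems do not cover AdamW with an EMA, and we report no experiments. Bayes optimality requires a known prior and noise matched to the Hessian, as in a well-specified model. The constant that our proof gives in Theorem~\ref{thm:lower} is very small. That theorem does not cover momentum, data-dependent learning rates, or schedules tuned to one horizon. Theorem~\ref{thm:nonlinear} compares the average with a linearized estimator and makes no claim of Bayes optimality.

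\paragraph{Future Work.} It would be useful to learn $\bQ$ during the run, and to find the best possible rate at which a linear-memory method can approach the Bayes risk. Equation~\eqref{eq:implicit} also makes sense with $\bQ\thetabar_t$ replaced by the gradient of any convex penalty at $\thetabar_t$. This suggests a way to impose non-Gaussian priors on the returned model.

\appendix

\section{Technical Preliminaries}

\begin{proof}[Proof of Proposition~\ref{prop:bayes}]
In model (i), the vectors $\bA\theta_s-g_s$ are i.i.d.\ $N(\bA\mustar,\sigma^2\bA)$ given $\mustar$. Any estimator is a function of these vectors and of its own randomness. The posterior covariance is $\sigma^2\bG_t$. In model (ii), the posterior covariance is $\sigma^2(\bQ+\sum_{s\le t}x_sx_s^\top)^{-1}$. Its expectation is at least $\sigma^2\bG_t$, by operator convexity of the inverse. Both claims now follow from
$\ee\norm{\thetahat-\mustar}_{\bA}^2=\ee\norm{\thetahat-\muhat_t}_{\bA}^2+\ee\norm{\muhat_t-\mustar}_{\bA}^2$.
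\end{proof}

The next lemma says that the pullback step is a contraction in the right norm. It holds for arbitrary vectors $\theta_t-\bP_tg_t$ and $\thetabar_t$.

\begin{lemma}\label{lem:contraction}
Under \eqref{eq:pace}, for every $u$, the pair $(\theta_{t+1}-u,\thetabar_{t+1}-u)$ is the image of $(\theta_t-\bP_tg_t-u,\thetabar_t-u)$ under a linear map that depends only on $t,\bP_t,\bQ$. Moreover,
\[
\norm{\theta_{t+1}-u}_{\bP_t^{-1}}^2+\norm{\thetabar_{t+1}-u}_{\bQ}^2
\le\norm{\theta_t-\bP_tg_t-u}_{\bP_t^{-1}}^2+\norm{\thetabar_t-u}_{\bQ}^2 .
\]
\end{lemma}

\begin{proof}
The first claim is clear from \eqref{eq:pace}. Put $r_t=\theta_t-\thetabar_t$. The definition of the average and \eqref{eq:implicit} give
\begin{equation}\label{eq:backward}
\thetabar_t=\thetabar_{t+1}-r_{t+1}/t,\qquad
\theta_t-\bP_tg_t=\theta_{t+1}+\bP_t\bQ r_{t+1}/t .
\end{equation}
Substitute these into the right side and expand. The cross terms sum to $\frac2t\norm{r_{t+1}}_{\bQ}^2\ge0$, and the remaining extra terms are squares.
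\end{proof}

We also use the discrete form of the one-sided maximal inequality of F. Riesz.

\begin{lemma}\label{lem:maximal}
Let $f_1,\dots,f_n\ge0$ and $\epsilon>0$. There are at most $\epsilon^{-1}\sum_tf_t$ indices $s$ for which some average $m^{-1}\sum_{t=s+1}^{s+m}f_t$, with $s+m\le n$, exceeds $\epsilon$.
\end{lemma}

\begin{proof}
Take the smallest such $s$ and a corresponding $m$. Discard the $m$ indices $s,\dots,s+m-1$ and repeat. The intervals $(s,s+m]$ obtained in this way are disjoint, and the sum of $f$ over each exceeds $\epsilon m$.
\end{proof}

\section{Proofs of the Main Results}

\subsection{Proof of Theorem~\ref{thm:pace} and Corollary~\ref{cor:power}}\label{app:pace}

Substitute $\bP^{-1/2}\theta$ for $\theta$. This replaces $\bA$, $\bQ$ and $g_t$ by $\bP^{1/2}\bA\bP^{1/2}$, $\bP^{1/2}\bQ\bP^{1/2}$ and $\bP^{1/2}g_t$, and it preserves the hypotheses and the conclusion. So we may assume $\bP=\eye$. Then $\chi_t=\norm{\bG_t}$ and $\rho=2\eta_1+\norm{\bQ^{-1}}$. Let $v_t=\sigma^2+\kappa\ee\norm{\delta_t}_{\bA}^2$, so that $\ee[\xi_t\xi_t^\top]\preceq v_t\bA$.

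\paragraph{Step 1: an operator bound for the live weights.} Let $z_t=(\delta_t,\sqrt{\eta_t}\,\bQ^{1/2}\deltabar_t)\in\rr^{2d}$. We claim that $\ee[z_tz_t^\top]\preceq\sigma^2\rho\eye$ for all $t$.

For $t=1$ we have $z_1=-(\mustar,\sqrt{\eta_1}\,\bQ^{1/2}\mustar)$. Its second moment has norm at most
\[
\sigma^2\norm{\bQ^{-1/2}(\eye+\eta_1\bQ)\bQ^{-1/2}}=\sigma^2(\norm{\bQ^{-1}}+\eta_1)\le\sigma^2\rho .
\]
Suppose the claim holds at time $t$. Then $v_t\le\sigma^2(1+\kappa\rho\trace\bA)$, so $\eta_tv_t\le\sigma^2(\eta_1+\rho/2)\le\sigma^2\rho$. By Lemma~\ref{lem:contraction} and $\eta_{t+1}\le\eta_t$, the vector $z_{t+1}$ is the image of
\[
\big((\eye-\eta_t\bA)\delta_t-\eta_t\xi_t,\ \sqrt{\eta_t}\,\bQ^{1/2}\deltabar_t\big)
\]
under a deterministic linear map of norm at most one. Since $\xi_t$ is conditionally centered, the displayed vector has second moment at most
\[
\sigma^2\rho\,\diag\big((\eye-\eta_t\bA)^2+\eta_t\bA,\ \eye\big)\preceq\sigma^2\rho\eye .
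\]
This proves the claim. In particular,
\begin{equation}\label{eq:operator}
\ee[\delta_t\delta_t^\top]\preceq\sigma^2\rho\eye\qquad\text{for all }t .
\end{equation}

\paragraph{Step 2: the average risk of the live weights.} Fix $t$, and put $e=-\bG_t\bQ\mustar$ and $u=\mustar+e$. Expanding gives
\[
\norm{u}_{\bQ}^2+t\norm{e}_{\bA}^2=\mu^{\star\top}(\bQ-\bQ\bG_t\bQ)\mustar .
\]
The matrix in parentheses is positive semidefinite, so the expectation is at most $\sigma^2\trace(\eye-\bG_t\bQ)=tB_t$.

Let $V_s=\norm{\theta_s-u}^2+\eta_s\norm{\thetabar_s-u}_{\bQ}^2$. Lemma~\ref{lem:contraction} gives
\[
V_{s+1}\le V_s-2\eta_s\inprod{g_s}{\delta_s-e}+\eta_s^2\norm{g_s}^2 .
\]
We have $2\inprod{\bA\delta_s}{e}\le\frac12\norm{\delta_s}_{\bA}^2+2\norm{e}_{\bA}^2$. The step size condition gives $\eta_s\ee\norm{g_s}^2\le\frac12\ee\norm{\delta_s}_{\bA}^2+\eta_s\sigma^2\trace\bA$. Therefore
\[
\ee V_{s+1}\le\ee V_s-\eta_s\ee\norm{\delta_s}_{\bA}^2+2\eta_s\ee\norm{e}_{\bA}^2+\eta_s^2\sigma^2\trace\bA .
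\]
Sum over $s\le t$, using $V_1\le\rho\norm{u}_{\bQ}^2$ and $\eta_t\le\eta_s\le\rho/2$. This yields
\begin{equation}\label{eq:live}
\frac1t\sum_{s\le t}\ee\norm{\delta_s}_{\bA}^2\le\sigma^2\epsilon_t .
\end{equation}

\paragraph{Step 3: the returned model.} Sum \eqref{eq:implicit} over $s<t$, and use $\sum_{s<t}g_s=t\bA\deltabar_t-\bA\delta_t+\sum_{s<t}\xi_s$. We obtain
\[
\bG_t^{-1}\deltabar_t=-\Big(\bQ\mustar+\sum_{s<t}\xi_s\Big)-R_t,\qquad
R_t=\sum_{s<t}\frac{\delta_{s+1}-\delta_s}{\eta_s}-\bA\delta_t .
\]
By martingale orthogonality and \eqref{eq:live}, the term in parentheses has second moment at most
\[
\sigma^2\bQ+t\sigma^2(1+\kappa\epsilon_t)\bA\preceq\sigma^2(1+\kappa\epsilon_t)\bG_t^{-1}.
\]
For $t\ge2$, summation by parts gives
\[
R_t=(\eta_{t-1}^{-1}\eye-\bA)\delta_t-\eta_1^{-1}\delta_1-\sum_{s=2}^{t-1}(\eta_s^{-1}-\eta_{s-1}^{-1})\delta_s .
\]
The operator norms of these coefficients sum to at most $2/\eta_t$. The same is true for $R_1=-\bA\delta_1$. By \eqref{eq:operator} and Minkowski's inequality, $(\ee\inprod{w}{R_t}^2)^{1/2}\le2\sigma\sqrt\rho\,\norm{w}/\eta_t$ for every fixed $w$.

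Given any vector $p$, take $w=\bG_tp$ and note that $\norm{w}^2\le\chi_t\,p^\top\bG_tp$. Combining the two terms gives
\[
\big(\ee\inprod{p}{\deltabar_t}^2\big)^{1/2}\le
\sigma\Big(\sqrt{1+\kappa\epsilon_t}+\frac{2\sqrt{\rho\chi_t}}{\eta_t}\Big)(p^\top\bG_tp)^{1/2},
\]
which is the theorem. \qed

\begin{proof}[Proof of Corollary~\ref{cor:power}]
With $\bP=\diag(j^{-\beta})$ we have $\norm{\bP^{1/2}\bA\bP^{1/2}}\le L$ and $\trace(\bP\bA)\le L\sum_jj^{-\beta}$, so the step size condition holds. Also $\chi_0=1$. Since $x+y\ge x^{1-\beta/\nu}y^{\beta/\nu}$ for $x,y>0$,
\[
\bP^{1/2}(t\bA+\bQ)\bP^{1/2}\succeq\diag(tj^{-\beta}+j^{\nu-\beta})\succeq t^{1-\beta/\nu}\eye .
\]
Hence $\chi_t\le t^{-4\vartheta}$. Next, $\trace(\bA\bG_t)\le L\sum_j(t+j^\nu)^{-1}\le Ct^{1/\nu-1}\le Ct^{-4\vartheta}$. For $\eta_t=\eta_1t^{-\vartheta}$, both $\epsilon_t$ and $\sqrt{\chi_t}/\eta_t$ are therefore $O(t^{-\vartheta})$. For $\kappa=0$ and constant $\eta_t$, only $\sqrt{\chi_t}\le t^{-2\vartheta}$ enters. Take the trace against $\bA$ in Theorem~\ref{thm:pace}.
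\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix a coordinate $j$. Write $\lambda=j^\nu$, and let $a\in\{1,2\}$ be the curvature. Let $D_t$, $\eta_t$ and $v_s$ be the $j$-th diagonal entries of $\bD_t$, $\bE_t$ and $\bV_{n,s}$. All other symbols denote $j$-th coordinates.

\paragraph{Step 1: the weights on the observations.} Put $\pi(s,t)=\prod_{i=s+1}^{t-1}(1-D_i)$, which is nonnegative and nonincreasing in $t>s$. Then $\theta_t=-\sum_{s<t}\eta_s\pi(s,t)g_s$ and $g_t=a\theta_t-(a\mustar-\xi_t)$. Solving this triangular system gives $\thetahat_n=\sum_{s\le n}k_s(a\mustar-\xi_s)$, where the deterministic weights $k_s$ satisfy
\begin{equation}\label{eq:adjoint}
k_s+a\eta_s\sum_{t=s+1}^n\pi(s,t)k_t=v_s .
\end{equation}
Let $k_\star=1/(na+\lambda)$. The $\xi_s$ are martingale differences given $\mustar$, with variance at least $\sigma^2a$. Hence
\begin{equation}\label{eq:excess}
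\frac{\ee(\thetahat_n-\mustar)^2}{\sigma^2}\ge\frac{(1-a\sum_sk_s)^2}{\lambda}+a\sum_sk_s^2
\ge k_\star+a\sum_s(k_s-k_\star)^2 .
\end{equation}
The last inequality follows by expanding the quadratic around its minimizer $k_s\equiv k_\star$. So each coordinate contributes to the risk at least its share $\sigma^2ak_\star$ of $B_n$.

\paragraph{Step 2: what near-optimality forces.} Let $T\ge8$ and $T/2\le\lambda\le T$. Suppose that the left side of \eqref{eq:excess} is at most $(1+e_0)k_\star$ for all four pairs $(a,n)\in\{1,2\}\times\{T,2T\}$. We derive a contradiction when $e_0$ is a small enough absolute constant.

Since $nak_\star\ge1/2$, inequality \eqref{eq:excess} and Cauchy--Schwarz give $n^{-1}\sum_s|k_s/k_\star-1|\le\sqrt{2e_0}$. Fix $n$. Use unprimed weights for $a=1$ and primed weights for $a=2$, and define
\[
X_s=\frac{k_s-k_s'}{k_\star-k_\star'},\qquad Y_s=\frac{2k_s'-k_s}{2k_\star'-k_\star}.
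\]
The denominators equal $nk_\star k_\star'$ and $\lambda k_\star k_\star'$. As $1\le n/\lambda\le4$, it follows that
\[
\frac1n\sum_s|X_s-1|\le5\sqrt{2e_0},\qquad\frac1n\sum_s|Y_s-1|\le19\sqrt{2e_0}.
\]
The numbers $v_s$ do not depend on $a$. Subtracting the two instances of \eqref{eq:adjoint} therefore gives
\begin{equation}\label{eq:rigid}
\frac n\lambda X_s=\eta_s\sum_{t=s+1}^n\pi(s,t)Y_t .
\end{equation}

Call $s<n$ \emph{good for $n$} if $|X_s-1|\le1/50$ and every average of $|Y_t-1|$ over an interval $(s,s+m]\subseteq(s,n]$ is at most $1/50$. By Markov's inequality and Lemma~\ref{lem:maximal}, at most $1200\sqrt{2e_0}\,n$ indices fail to be good.

Let $\ell_n(s)=\sum_{t=s+1}^n\pi(s,t)\ge1$. The function $\pi(s,\cdot)$ is a nonnegative combination of indicators of intervals $(s,s+m]$. So for good $s$, the sum in \eqref{eq:rigid} lies within $\ell_n(s)/50$ of $\ell_n(s)$. Thus
\begin{equation}\label{eq:forced}
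\frac{49}{51}\cdot\frac n\lambda\le\eta_s\ell_n(s)\le\frac{51}{49}\cdot\frac n\lambda .
\end{equation}

\paragraph{Step 3: two horizons are incompatible.} If $s<T$ is good for both $T$ and $2T$, then \eqref{eq:forced} implies
\[
R(s):=\frac{\sum_{T<t\le2T}\pi(s,t)}{\sum_{s<t\le T}\pi(s,t)}=\frac{\ell_{2T}(s)}{\ell_T(s)}-1\in[0.84,\,1.17].
\]
Choose $e_0$ so that $3600\sqrt{2e_0}<1/8$. Then there are indices $s\le T/4$ and $s'\in(T/2,3T/4]$ that are good for both horizons. For $t>s'$ we have $\pi(s,t)=\pi(s,s'+1)\pi(s',t)$. The first factor is positive because $R(s)>0$. Since $\pi(s,\cdot)$ is nonincreasing,
\[
\frac{R(s')}{R(s)}=\frac{\sum_{s<t\le T}\pi(s,t)}{\sum_{s'<t\le T}\pi(s,t)}\ge\frac{T-s}{T-s'}\ge\frac32>\frac{1.17}{0.84}.
\]
This is the desired contradiction.

\paragraph{Step 4: summing over coordinates.} For large $T$, at least $c_\nu T^{1/\nu}$ coordinates satisfy $T/2\le j^\nu\le T$. Each of them exceeds its share of $B_n$ by at least $e_0\sigma^2ak_\star\ge e_0\sigma^2/(4T)$ for one of the four pairs. No coordinate ever falls below its share. So for one of the four pairs, the risk exceeds $B_n$ by at least $c_\nu e_0\sigma^2T^{1/\nu-1}/16$. Finally, $B_n\le2\sigma^2\sum_j(T+j^\nu)^{-1}\le C_\nu\sigma^2T^{1/\nu-1}$. \qed

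\subsection{Proof of Theorem~\ref{thm:nonlinear}}\label{app:nonlinear}

The condition on $t_0$ implies $t_0\ge4\omega$ and
\begin{equation}\label{eq:gbound}
\omega\,\ee\norm{g_s}_{\bH_s^{-1}}^2\le\tfrac14\ee\norm{\delta_s}^2+2\omega\sigma^2\trace\bH_s^{-1}.
\end{equation}
For any $w$, strong convexity and smoothness give
\[
\inprod{\nabla F(\theta_s)}{\theta_s-w}\ge\norm{\delta_s}^2-L\norm{\delta_s}\norm{w-\mustar}
\ge\tfrac34\norm{\delta_s}^2-L^2\norm{w-\mustar}^2 .
\]
So for every $\cF_{s-1}$-measurable $w$,
\begin{equation}\label{eq:onestep}
\ee\big[-2\inprod{g_s}{\theta_s-w}+\omega\norm{g_s}_{\bH_s^{-1}}^2\big]
\le-\tfrac54\ee\norm{\delta_s}^2+2L^2\ee\norm{w-\mustar}^2+2\omega\sigma^2\trace\bH_s^{-1}.
\end{equation}
Fix $t\ge t_0$, and let $u$ attain the minimum in $\Gamma_t$. For $t/2\le s\le t$, monotonicity gives $\sigma^2\trace\bH_s^{-1}\le2\Gamma_t/t$.

\paragraph{Step 1: regret.} Let $V_s=\omega^{-1}\norm{\theta_s-u}_{\bH_{s-1}}^2+\norm{\thetabar_s-u}_{\bQ}^2$. Lemma~\ref{lem:contraction} gives
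\[
V_{s+1}\le V_s+\omega^{-1}\norm{\theta_s-u}^2-2\inprod{g_s}{\theta_s-u}+\omega\norm{g_s}_{\bH_s^{-1}}^2 .
\]
Apply \eqref{eq:onestep} with $w=u$. Since $\omega\ge8$, we get
\[
\ee V_{s+1}\le\ee V_s-\ee\norm{\delta_s}^2+3L^2\norm{u-\mustar}^2+2\omega\sigma^2\trace\bH_s^{-1}.
\]
Also $V_1\le2\norm{u}_{\bH_0}^2$. Summing yields
\begin{equation}\label{eq:regret}
\max_{s\le t}\ee V_s+\sum_{s\le t}\ee\norm{\delta_s}^2\le C\omega\Gamma_t .
\end{equation}
For $t/2\le s\le t$, Jensen's inequality and $s+t_0\le2t$ now give
\begin{equation}\label{eq:three}
\ee\norm{\deltabar_s}^2\le\frac{C\omega\Gamma_t}{t},\qquad
\ee\norm{\thetabar_s-u}_{\bH_s}^2\le C\omega\Gamma_t,\qquad
\ee\norm{\theta_s-u}_{\bH_s}^2\le C\omega^2\Gamma_t .
\end{equation}

\paragraph{Step 2: the gap between the live and returned weights.} Let $r_s=\theta_s-\thetabar_s$. By \eqref{eq:backward},
\[
(1+1/s)\,r_{s+1}+\bP_s\bQ r_{s+1}/s=r_s-\bP_sg_s .
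\]
Take squared $\bH_s$-norms, and use $\bH_s\bP_s=\omega\eye$ and $(1+1/s)\bH_s\succeq\bH_{s+1}$. This gives
\begin{equation}\label{eq:gap}
\norm{r_{s+1}}_{\bH_{s+1}}^2+\frac{2\omega}{s}\norm{r_{s+1}}_{\bQ}^2
\le\norm{r_s}_{\bH_s}^2-2\omega\inprod{g_s}{r_s}+\omega^2\norm{g_s}_{\bH_s^{-1}}^2 .
\end{equation}
Put $q_s=\omega/(s+t_0)\le1$ and $X_s=\ee[\norm{r_s}_{\bH_s}^2+q_s\norm{r_s}_{\bQ}^2]$. The expectation of the left side of \eqref{eq:gap} is at least $X_{s+1}$. On the right side, apply \eqref{eq:onestep} with $w=\thetabar_s$, together with $\norm{\delta_s}^2\ge\frac12\norm{r_s}^2-\norm{\deltabar_s}^2$ and \eqref{eq:three}. For $t/2\le s<t$ we obtain
\[
X_{s+1}\le\ee\Big[\norm{r_s}_{\bH_s}^2-\frac\omega2\norm{r_s}^2\Big]+\frac{C\omega^2\Gamma_t}{t}
\le\Big(1-\frac{q_s}2\Big)X_s+\frac{C\omega^2\Gamma_t}{t}.
\]
The last step uses $(1-q/2)(1+q)\ge1$ for $q\in[0,1]$. We have $q_s/2\ge\omega/(4t)$, and \eqref{eq:three} gives $X_{\lceil t/2\rceil}\le C\omega^2\Gamma_t$. Iterating over the $\lfloor t/2\rfloor\ge t/3$ steps,
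\[
\ee\norm{r_t}_{\bH_t}^2\le X_t\le Ce^{-\omega/12}\omega^2\Gamma_t+C\omega\Gamma_t\le C\omega\Gamma_t .
\]
In particular, $\ee\norm{\delta_t}^2\le C\omega\Gamma_t/t$.

\paragraph{Step 3: the returned model.} Summation by parts gives
\[
\sum_{s<t}\bH_s(\theta_{s+1}-\theta_s)=tr_t+\bH_0\theta_t=\bH_tr_t+\bH_0\thetabar_t .
\]
Let $\phi_s=\nabla F(\theta_s)-\bA\delta_s$. Summing \eqref{eq:implicit} over $s<t$, we find
\[
\bG_t^{-1}(\thetabar_t-m_t)=
\Big(g_t-\frac{\bH_tr_t+\bH_0\thetabar_t}{\omega}\Big)-\sum_{s\le t}\xi_s-\sum_{s\le t}\phi_s .
\]
Since $\bG_t^{-1}\succeq t\eye+\bQ\succeq\bH_t/2$, we have $\norm{\bG_t}\le1/t$ and $\norm{\bG_tw}^2\le(2/t)\norm{w}_{\bH_t^{-1}}^2$. We bound the three terms in turn.

First, \eqref{eq:gbound} gives $\ee\norm{g_t}_{\bH_t^{-1}}^2\le C\Gamma_t/t\le C\Gamma_t/\omega$. Step 2 bounds $\ee\norm{\bH_tr_t}_{\bH_t^{-1}}^2$ by $C\omega\Gamma_t$. By \eqref{eq:three},
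\[
\ee\norm{\bH_0\thetabar_t}_{\bH_t^{-1}}^2\le\ee\norm{\thetabar_t}_{\bH_0}^2
\le2\ee\norm{\thetabar_t-u}_{\bH_t}^2+2\norm{u}_{\bH_0}^2\le C\omega\Gamma_t .
\]
So the term in parentheses contributes at most $C\sqrt{\Gamma_t/(\omega t)}$.

Second, $\trace\bG_t^2\le(2/t)\trace\bH_t^{-1}\le C\Gamma_t/t^2$. By \eqref{eq:regret},
\[
\ee\Big\|\bG_t\sum_{s\le t}\xi_s\Big\|^2\le\kappa\trace(\bG_t^2)\sum_{s\le t}\ee\norm{\delta_s}^2\le\frac{C\omega\Gamma_t^2}{t^2}.
\]

Third, $\ee\norm{\bG_t\sum_{s\le t}\phi_s}\le(M/t)\sum_{s\le t}\ee\norm{\delta_s}^2\le C\omega\Gamma_t/t$. Adding the three contributions proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:universal}}\label{app:universal}

Substituting $\bQ^{1/2}\theta$ for $\theta$, we may assume $\bQ=\eye$. The eigenvalues $a_i$ of $\bA$ then satisfy $a_i\le\bar a_i$, and $B_t=\sigma^2\sum_ia_i/(ta_i+1)$. Throughout, the constants and the times $t_1,t_2$ depend only on $\kappa$, $(\bar a_i)$ and $(\omega_t)$. Let
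\[
v_t=\sigma^2+\kappa\ee\norm{\delta_t}_{\bA}^2,\qquad v_t^*=\max_{s\le t}v_s .
\]
Fix an eigenvector of $\bA$ with eigenvalue $a\in[0,L]$. In Steps 1 and 2, vectors stand for their coordinates along it. Thus $\ee\xi_t^2\le av_t$ and $\ee(\mustar)^2\le\sigma^2$. Define
\[
h_t=a+\frac1t,\qquad\Omega_t=\sqrt{\gamma_th_t},\qquad b_t=\alpha_t+\eta_ta .
\]
These will be the curvature, frequency and damping of an oscillator. The schedule gives $\Omega_t^2=4L\eta_t^2a+4\alpha_t^2$. Consequently,
\begin{equation}\label{eq:scales}
\frac{\omega_t}{t}\le b_t\le\Omega_t,\qquad\Omega_t^2\le4\max(L\eta_t,\alpha_t)\,b_t .
\end{equation}
Since $\psi(t)\ge L/(1+L\sqrt t)$, we have $\omega_t=o(\sqrt t)$. Therefore $\Omega_t\to0$ and $1/t+\Omega_t^2=o(b_t)$, uniformly in $a$. Each of $\gamma_t,h_t,\Omega_t,b_t$ changes by a factor $1+O(1/t)$ per step, also uniformly in $a$.

\paragraph{Step 1: reduction to a damped oscillator.} Define
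\[
e_t=-\frac{\mustar+\sum_{s\le t}\xi_s}{th_t},\qquad w_{t+1}=\frac{\Omega_t}{h_t}Z_t .
\]
From $Z_t=th_t\deltabar_t+\mustar+\sum_{s\le t}\xi_s$ we get
\begin{equation}\label{eq:split}
\deltabar_t=e_t+\frac{w_{t+1}}{t\Omega_t},\qquad
\ee e_t^2\le\frac{t^{-1}\sum_{s\le t}v_s}{ta+1}.
\end{equation}
For $t\ge2$ we have $Z_t=Z_{t-1}+h_t\delta_t+\xi_t-\deltabar_{t-1}/t$. Insert \eqref{eq:split} and use $h_{t-1}-h_t=1/(t(t-1))$. Together with the update rule and $\gamma_tZ_t=\Omega_tw_{t+1}$, this gives
\begin{align*}
w_{t+1}&=\frac{\Omega_t}{\Omega_{t-1}}w_t+\Omega_t\delta_t+\frac{\Omega_t}{h_t}\Big(\xi_t-\frac{e_{t-1}}t\Big),\\
\delta_{t+1}&=(1-b_t)\delta_t-\Big(\Omega_t-\frac{\alpha_t}{t\Omega_t}\Big)w_{t+1}+\alpha_te_t-\eta_t\xi_t,\\
e_t&=\frac{(t-1)a+1}{ta+1}\,e_{t-1}-\frac{\xi_t}{th_t}.
\end{align*}
The coefficients satisfy
\[
\frac{\alpha_t}{t\Omega_t}\le\frac1t,\qquad
\frac{\Omega_t}{th_t}\le2\alpha_t,\qquad
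\eta_t+\frac{\alpha_t}{th_t}\le\frac{C\Omega_t}{h_t}.
\]
So once $\Omega_t\le1$, the state $u_t=(\delta_t,w_t)^\top$ obeys
\[
u_{t+1}=(\eye+\bM_t+\bE_t)u_t+p_te_{t-1}+q_t\xi_t,\qquad
\bM_t=\begin{pmatrix}-b_t&-\Omega_t\\ \Omega_t&0\end{pmatrix}.
\]
The coefficients here are deterministic, with $\norm{\bE_t}\le C(1/t+\Omega_t^2)$, $\norm{p_t}\le C\alpha_t$ and $\norm{q_t}^2\le C\gamma_t/h_t$.

\paragraph{Step 2: contraction at the damping rate.} The noise enters both coordinates but only the first is damped. As is usual in this situation \cite{villani}, we add a cross term to the energy:
\[
\bW_t=\begin{pmatrix}1&b_t/(2\Omega_t)\\ b_t/(2\Omega_t)&1\end{pmatrix}.
\]
By \eqref{eq:scales}, $\frac12\eye\preceq\bW_t\preceq\frac32\eye$. Also $\norm{\bW_{t+1}-\bW_t}\le C/t$ and $\norm{\bM_t}\le2\Omega_t$. Direct multiplication gives $\bW_t\bM_t+\bM_t^\top\bW_t=-b_t\bW_t$. Hence there is $t_1\ge2$ such that for $t\ge t_1$ we have $\Omega_t\le1$ and
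\[
(\eye+\bM_t+\bE_t)^\top\bW_{t+1}(\eye+\bM_t+\bE_t)
\preceq\big(1-b_t+C(1/t+\Omega_t^2)\big)\bW_t\preceq\big(1-\tfrac34b_t\big)\bW_t .
\]
Let $U_t=\ee\norm{u_t}_{\bW_t}^2$. The noise $\xi_t$ is orthogonal to $u_t$ and $e_{t-1}$. Young's inequality with parameter $b_t/4$ gives, for $t\ge t_1$,
\begin{equation}\label{eq:U}
U_{t+1}\le\Big(1-\frac{b_t}2\Big)U_t+\frac{C\alpha_t^2}{b_t}\ee e_{t-1}^2+\frac{C\gamma_ta}{h_t}v_t
\le\Big(1-\frac{b_t}2\Big)U_t+C_1\gamma_tv_t^* .
\end{equation}
Here we used \eqref{eq:split}, $\alpha_t^2/b_t\le\alpha_t\le\gamma_t$ and $a\le h_t$.

Put $\varphi_t=\gamma_t/b_t$. Enlarging $t_1$, we may assume that $(1-\frac38b_t)\varphi_t\le\varphi_{t+1}$ for $t\ge t_1$, because $\varphi_t/\varphi_{t+1}=1+O(1/t)$. We claim that for a constant $K$,
\begin{equation}\label{eq:envelope}
U_t\le Kv_{t-1}^*\varphi_t\qquad\text{for all }t\ge2 .
\end{equation}
For $t\le t_1$, the state $u_t$ is a linear combination of $\mustar,\xi_1,\dots,\xi_{t-1}$, with coefficients bounded uniformly in $a\in[0,L]$. On the same range, $\varphi_t\ge\sqrt{\gamma_t/h_t}$ is bounded below. So \eqref{eq:envelope} holds there for large $K$. For $t\ge t_1$ and $K\ge8C_1$, inequality \eqref{eq:U} gives
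\[
U_{t+1}\le Kv_t^*\big(1-\tfrac38b_t\big)\varphi_t\le Kv_t^*\varphi_{t+1},
\]
which completes the induction.

\paragraph{Step 3: the noise level stays close to $\sigma^2$.} Multiply \eqref{eq:envelope} by $a$ and sum over the eigenvalues. Since $a\varphi_t=4\omega_ta/(1+a\sqrt{t/L})$ is increasing in $a$, we obtain
\[
v_t\le\sigma^2+C\omega_t\psi(t)\,v_{t-1}^*\qquad(t\ge2).
\]
The coefficient $C\omega_t\psi(t)$ is bounded, and it is at most $1/2$ from some time $t_2$ onward. Also $v_1\le\sigma^2(1+\kappa\sum_i\bar a_i)$. Thus $v_{t_2}^*\le C\sigma^2$, and $v_t^*\le\max(v_{t_2}^*,2\sigma^2)$ for all $t$. It follows that $v_t\le\sigma^2(1+C\omega_t\psi(t))$ for all $t\ge1$.

\paragraph{Step 4: conclusion.} In each eigendirection, \eqref{eq:split}, \eqref{eq:envelope} and $tb_t\ge\omega_t$ now give
\[
\ee e_t^2\le\frac{\sigma^2}{ta+1}\Big(1+\frac Ct\sum_{s\le t}\omega_s\psi(s)\Big),\qquad
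\frac{\ee w_{t+1}^2}{t^2\Omega_t^2}\le\frac{C\sigma^2}{t^2h_tb_t}\le\frac{C}{\omega_t}\cdot\frac{\sigma^2}{ta+1}.
\]
Combine the two bounds by Minkowski's inequality, multiply by $a$, and sum over the eigenvalues. This proves the main inequality.

For the last claim, $\psi$ decreases to zero by dominated convergence, and $\sqrt t\,\psi(t)$ is nondecreasing. So $\omega_t=(\psi(1)/\psi(t))^{2/3}$ satisfies all three conditions. Both error terms are then $O(\psi(t)^{1/3})$, because $\psi(s)^{1/3}\le(t/s)^{1/6}\psi(t)^{1/3}$ for $s\le t$. \qed

\end{document}
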